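# Superclassing, Input Noise, and the Scaling Law of Infinitely Wide ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahri, Dyer, Kaplan, Lee and Sharma observed that merging classes into superclasses leaves the dataset scaling exponent of an image classifier unchanged, while input noise alters it. We prove both effects in a deep teacher-student model. The label is the top class of an infinitely wide random ReLU teacher. The inputs are bounded and have dimension $d>3$, for example a bounded density on a compact $d$-manifold. The student is an infinitely wide ReLU network in the kernel regime, trained on cross-entropy for infinite time. For every superclassing, its expected test error on $D$ examples is $D^{-3/(2d+1)}$ up to constants, and no algorithm has a better rate. We also find the learning curve, up to constants, under bounded input noise with bounded density. If the teacher labels the noisy input, the ambient dimension replaces $d$ at large $D$. If the clean label is kept, the error acquires a floor of the order of the noise level. Finally, for Bayes-optimal learners, superclassing preserves cross-entropy exponents below one for every input distribution and every class-symmetric ensemble of deterministic labelings.

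---

Neural scaling laws [1, 2] are often measured on classifiers trained with cross-entropy, but their theory mostly concerns regression. Bahri et al. [3] explain the dataset exponent $\alpha_D$ through the approximation of a smooth target on a $d$-dimensional manifold. They also report two experiments that this theory does not cover. Grouping the classes of CIFAR-100 into superclasses shifts the learning curve without changing its slope. Adding noise to CIFAR-10 images changes the slope considerably. They suggest that networks mainly model the inputs, with little regard to the task, and leave this as a direction for future work.

Several questions follow. What is the exponent of a network trained on class labels? Why should it survive a change of task that deletes some decision boundaries and puts corners in the rest? Does its survival show that the task is irrelevant? We answer these questions for infinitely wide networks, with upper and lower bounds that match up to constants.

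## 1 Scaling laws for classifiers

### 1.1 Resolving a decision boundary

A classifier only has to resolve the boundaries between classes. On a patch of width $\ell$, the decision boundary of a wide random ReLU network is flat up to an error $\delta=\ell^{3/2}$. The data can detect this deviation once a sliver of volume $\ell^{d-1}\delta$ contains a training point. Setting $D\ell^{d-1}\delta=1$ suggests a test error
$$\delta= D^{-3/(2d+1)}.$$
This is much smaller than the distance $D^{-1/d}$ between neighboring examples. The difficulty is to show that an unregularized network, which is told neither $d$ nor $\ell$, places its boundary this accurately.

### 1.2 Superclassing

The logit of a superclass is a maximum of logits. Its decision boundary therefore has corners, where the deviation from flatness is of order $\ell$. Corners occupy a fraction $\ell$ of the boundary patches, so they contribute $\ell\cdot\ell^2$ to the mean square deviation. This equals the contribution $\delta^2=\ell^3$ that is already present. The boundaries of a ReLU teacher are just rough enough to absorb the corners.

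### 1.3 Summary of contributions

1. For Bayes-optimal learners of deterministic labels, we determine how exponents below one vary with the superclassing. They are all equal when the classes are statistically symmetric (Theorem 1).
2. Our main result concerns a kernel-regime student trained on cross-entropy, a wide random ReLU teacher, and inputs of dimension $d>3$. The test error has order $D^{-3/(2d+1)}$ at all depths and for every superclassing, and this order is optimal (Theorem 2).
3. Rougher Gaussian teachers give different exponents on the same inputs, each again invariant under superclassing (Theorem 2). Invariance thus does not imply independence of the task.
4. In the same model, we find the joint dependence of the error on $D$ and on the strength of bounded input noise (Theorem 3).

### 1.4 Related works

Exponents proportional to $1/d$ were proposed in [4, 3]. Kernel regression on Gaussian teachers was analyzed in [5]. The effect of data transformations, including noise, on scaling laws is studied in [6].

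The closest work is by Paccolat, Spigler and Wyart [7], who study hard-margin kernel classifiers with a flat or spherical boundary. A scaling argument gives them the exponent $d/(3d-2)$ for kernels of the kind used here. Their picture of sparse support vectors in a thin band guides our construction. Their argument is heuristic, and does not treat rough boundaries or merged classes.

The rate $D^{-s/(s+d-1)}$ is the classical minimax rate for recovering a set whose boundary has smoothness $s$ [8, 9]. Fast rates are also known for empirical risk minimization over deep networks of tuned size [10], and for support vector machines with tuned bandwidth and regularization [11]. To our knowledge, the optimal boundary rate has not been proved for the untuned classifier that gradient flow selects.

Our main tool is a leave-one-out inequality in the spirit of the span bound of Vapnik and Chapelle [12]. The new step is to test the dual variables against a function whose margin grows away from the boundary. We also use the infinite-width limit [13, 14, 15], the link between ReLU kernels and Sobolev spaces [16, 17], the implicit bias of gradient descent [18, 19], and the entropy formula for Bayesian learning curves [20].

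## 2 Three scaling results

There are $K\ge2$ classes. A *superclassing* is a map $\chi$ from $\{1,\dots,K\}$ onto $\{1,\dots,N\}$, with $N\geq 2$. The identity map gives the original task. The learner sees $D$ independent inputs with labels $\chi(y(x_i))$, and must predict $\chi(y(x))$ at a fresh input. Losses and errors are averaged over the data and over the random labeling $y$.

We write $A\lesssim B$ if $A\le CB$, with $C$ independent of $D$, of $\chi$ and of the noise level. Constants may depend on $K$, the dimensions, the kernels, and the constants in our assumptions. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Proofs are in the supplement.

### 2.1 Superclassing for optimal learners

Let the input distribution be arbitrary, and let $y$ be any random labeling function independent of the inputs. Let $L_\chi(D)$ be the smallest expected test cross-entropy of any learner. Put
$$S_\chi(D)=\sum_{t=0}^{D-1}L_\chi(t),\qquad \alpha_\chi=\sup\{\alpha\in[0,1):L_\chi(D)=O(D^{-\alpha})\}.$$
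We omit the subscript on $L$ and $S$ for the original task.

**Theorem 1.** *(i) There are numbers $a(k,k')$ such that, for every superclassing,*
$$\alpha_\chi=\min\{a(k,k'):\chi(k)\ne\chi(k')\}.$$

*(ii) Suppose the law of $y$ is invariant under permutations of the classes. Let $p$ be the fraction of pairs of classes merged by $\chi$, and let the integer $q\geq1$ satisfy $\binom K2p^q<1$. Then*
$$S(D)/q\le S_\chi(D)\le S(D)\qquad\text{for all }D.$$
*Consequently all $\alpha_\chi$ coincide. For $0<\alpha<1$, we have $L(D)\asymp D^{-\alpha}$ if and only if $L_\chi(D)\asymp D^{-\alpha}$.*

By (i), the exponent changes only if every hardest pair of classes is merged. Part (ii) covers random teacher networks of any width and architecture with i.i.d. output units, provided ties have probability zero. For 100 classes in 20 equal groups one can take $q=3$.

This theorem is elementary. It gives no value for the exponent and says nothing about trained networks, to which we now turn.

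### 2.2 Superclassing for trained networks

#### 2.2.1 Inputs, teacher and student

Inputs are drawn from a probability measure $\mu$ on the unit ball of $\mathbb R^n$. We assume that $\mu$ has dimension $d$ in the following sense.

**(M)** For $0<r\le1$, every ball of radius $r$ has mass $\lesssim r^d$, and the support of $\mu$ can be covered by $\lesssim r^{-d}$ such balls.

This holds for bounded densities on compact $d$-manifolds. It also allows fractal supports and non-integer $d$.

Start from $\Sigma^0=\Theta^0=1+x\cdot x'$ and define
$$\Sigma^m=2\,\mathbb E[z_+z'_+],\qquad \dot\Sigma^m=2\,\mathbb P(z>0,\,z'>0),\qquad \Theta^m=\Sigma^m+\Theta^{m-1}\dot\Sigma^m.$$
Here $z,z'$ are the values at $x,x'$ of a centered Gaussian field with covariance $\Sigma^{m-1}$. An infinitely wide fully connected ReLU network with $m$ hidden layers and first-layer biases has output covariance $\Sigma^m$ and neural tangent kernel $\Theta^m$ [13, 14, 15].

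The teacher's logits $F_1,\dots,F_K$ are independent centered Gaussian fields with covariance $\Sigma$, and $y(x)=\arg\max_kF_k(x)$. The student has kernel $\Theta$. We need four properties, for some $1<s\le 3/2$. They are required on every ball, with constants depending on the ball. The norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_\Theta$ are the reproducing kernel norms on that ball, and $u\in C_c^\infty(\mathbb R^n)$.

- **(T1)** $F_k$ has $C^1$ paths, and $\mathbb E|\nabla F_k(x)-\nabla F_k(x')|^2\lesssim|x-x'|^{2s-2}$.
- **(T2)** $\|u\|_\Sigma\lesssim\|u\|_{H^{s+n/2}(\mathbb R^n)}$.
- **(K1)** $\|\Theta(x,\cdot)-\Theta(x',\cdot)\|_\Theta^2\le C_1|x-x'|$.
- **(K2)** $\|u\|_\Theta\lesssim\|u\|_{H^{(n+1)/2}(\mathbb R^n)}$.

**Lemma 1.** *For every $m\ge1$, the covariance $\Sigma^m$ satisfies (T1) and (T2) with $s=3/2$, and $\Theta^m$ satisfies (K1) and (K2).*

The Matérn field with spectral density $(1+|\zeta|^2)^{-s-n/2}$ gives a teacher for each $s\in(1,3/2]$.

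Let $\mathcal H$ be the Hilbert space of $\Theta$ on the ball of radius 2. The student has $N$ outputs. Its logits are $f_t=f_0+\theta_t$, where $f_0$ is the output at initialization and $\theta_t\in\mathcal H^N$ follows gradient flow on the training cross-entropy from $\theta_0=0$.

For $z\in\mathbb R^N$, define the margin $\operatorname{mar}(z,a)=z_a-\max_{b\ne a}z_b$. Write $Y_i$ for the training labels, and let
$$\hat f=\arg\min\{\|f\|:f\in\mathcal H^N,\ \operatorname{mar}(f(x_i),Y_i)\ge1\text{ for all }i\}.$$
The inputs are almost surely distinct, so this problem is feasible by (K2). The next fact is known [18, 19].

**Lemma 2.** *As $t\to\infty$, $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|\to\hat f/\|\hat f\|$.*

Let $\mathcal E_\chi(D)$ be the expected test error of $\hat f$, with ties counted as errors. Let $\mathcal E^*_\chi(D)$ be the smallest expected error of any algorithm. By Lemma 2 and Fatou's lemma, all limit points of the expected error of $f_t$ lie between these two numbers.

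#### 2.2.2 The scaling law

**Theorem 2.** *Assume (M), (T1), (T2), (K1) and (K2), with $1<s\le3/2$ and $d>2s$. Then for every superclassing,*
$$\mathcal E_\chi(D)\asymp\mathcal E_\chi^*(D)\asymp D^{-s/(s+d-1)}.$$
*In particular, for ReLU teachers and students of any depths and $d>3$,*
$$\alpha_D=\frac{3}{2d+1}.$$

Fix the student and inputs with $d>3$. Varying the teacher then produces every exponent in $(1/d,\,3/(2d+1)]$, while varying $\chi$ has no effect on the exponent.

The same exponent governs cross-entropy after smoothing. Mix the predicted label with the uniform distribution, giving the latter weight $1/D$. The resulting loss is at most $\mathcal E_\chi(D)\log(ND)+O(1/D)$. Every predictor has loss at least $\mathcal E^*_\chi(D)\log 2$.

#### 2.2.3 From margins to errors

The classical leave-one-out bound is of order $\mathbb E\|\hat f\|^2/D$. With our estimate of the norm, it gives only $D^{-1/(2d+1)}$ for the ReLU teacher. The following deterministic inequality gains the missing factor $\ell$.

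**Proposition 1.** *Assume (K1). Split a labeled sample into $M$ groups, and let $r_i$ be at least the diameter of the group containing $x_i$. Suppose $\ell>0$ and $g\in\mathcal H^N$ satisfy*
$$\operatorname{mar}(g(x_i),Y_i)\ge\max(1,\,r_i/\ell)\qquad\text{for all }i.$$
*Then the maximum-margin classifier makes at most $N^2M+2C_1\ell\,\|g\|^2$ leave-one-out errors.*

The groups and the function $g$ are used only in the analysis, so they may depend on the teacher.

### 2.3 Input noise

Now replace each training and test input by $x+\sigma\xi$, where $0<\sigma\le1$. The vectors $\xi$ are i.i.d. and independent of everything else. They have a bounded density supported in the unit ball of $\mathbb R^n$, such as a truncated Gaussian.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold for every superclassing, uniformly in $D$ and $\sigma$.*

*(a) If the teacher labels the noisy input, then*
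$$\mathcal E_\chi\asymp\mathcal E_\chi^*\asymp\max\Big\{D^{-s/(s+d-1)},\ \big(\sigma^{n-d}/D\big)^{s/(s+n-1)}\Big\}.$$

*(b) If each noisy input keeps the label of its clean version, then*
$$\mathcal E_\chi\asymp\mathcal E_\chi^*\asymp\sigma+D^{-s/(s+d-1)}.$$

In (a) with $n>d$, the exponent drops near $D=\sigma^{-(s+d-1)}$, when the patch width reaches the noise level. Case (b) is closer to the experiment in [3]. There the curve flattens, and it does so earlier for stronger noise. The student fits every corrupted example and still stays within a constant factor of the optimal error.

## 3 Discussion

The two observations of [3] hold together in one model. Superclassing preserves the dimension of the inputs and the mean square roughness of the boundaries, and these two quantities fix the exponent. Noise either changes the dimension or blurs the boundaries.

This bears on how the superclassing experiment should be read. Our student learns no features, and its exponent depends on the task through $s$. It nevertheless shows exact invariance of the exponent. That invariance alone is therefore not evidence that a network learns a task-independent representation.

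### 3.1 Limitations

Theorems 2 and 3 take the width to infinity before the training time, and do not cover the finite residual networks used in [3]. They concern classification error. Without smoothing, test cross-entropy can diverge at infinite training time.

We do not track the dependence of constants on $K$ or $n$. The condition $s\le3/2$ is what lets us absorb the corners, and we claim no invariance for trained students of smoother teachers. The condition $d>2s$ appears to mark a real saturation: at $s=d/2$ our formula equals the exponent that [7] predicts for perfectly smooth boundaries.

## 4 Outlook

Theorem 1 suggests an experiment. The exponent should be most likely to move when a superclassing merges all the hardest pairs of classes. Theorem 2 suggests another: change the roughness of the decision boundary while keeping the images fixed. Both would probe dependence on the task more sharply than varying the number of classes does.

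## References

[1] J. Hestness et al. Deep learning scaling is predictable, empirically. arXiv:1712.00409.

[2] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[3] Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. arXiv:2102.06701.

[4] U. Sharma, J. Kaplan. A neural scaling law from the dimension of the data manifold. arXiv:2004.10802.

[5] S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods: empirical data v.s. teacher-student paradigm. arXiv:1905.10843.

[6] X. Han, L. Ziyin, S. Saria, P. P. Liang. Meta-scaling laws: on the invariance and generality of neural scaling. arXiv:2605.07546.

[7] J. Paccolat, S. Spigler, M. Wyart. How isotropic kernels perform on simple invariants. *Mach. Learn.: Sci. Technol.*, 2021.

[8] A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

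[9] E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 1995.

[10] Y. Kim, I. Ohn, D. Kim. Fast convergence rates of deep neural networks for classification. *Neural Networks*, 2021.

[11] I. Steinwart, C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 2007.

[12] V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

[13] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[14] J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

[15] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[16] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[17] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

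[18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[19] Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.

[20] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

---

# Supplemental Material

## A Proof of Theorem 1

Let $Y_i=\chi(y(x_i))$. The optimal loss is a conditional entropy,
$$L_\chi(D)=H(Y_{D+1}\mid x_1,\dots,x_{D+1},Y_1,\dots,Y_D).$$
It is nonincreasing in $D$. Future inputs are independent of $y$ and of past inputs, so the chain rule gives
$$S_\chi(D)=H(Y_1,\dots,Y_D\mid x_1,\dots,x_D).$$
If $\chi$ is a function of the tuple $(\chi_1,\dots,\chi_q)$, subadditivity of entropy gives
$$S_\chi\le S_{\chi_1}+\dots+S_{\chi_q}.\tag{S1}$$
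Also $DL_\chi(D)\le S_\chi(D)$. For $0\le\alpha<1$, it follows that $L_\chi=O(D^{-\alpha})$ if and only if $S_\chi=O(D^{1-\alpha})$. Thus (S1) implies $\alpha_\chi\ge\min_i\alpha_{\chi_i}$.

**(i)** Define $a(k,k')=\max\{\alpha_{\chi'}:\chi'(k)\ne\chi'(k')\}$. Then $\alpha_\chi\le a(k,k')$ for each pair that $\chi$ separates. Conversely, choose a maximizing $\chi'$ for each such pair. Together these maps determine $\chi$, so (S1) gives the reverse inequality.

**(ii)** The upper bound is a case of (S1). For the lower bound, compose $\chi$ with $q$ independent uniform permutations of the classes. A given pair is merged by all $q$ maps with probability $p^q$. Hence some choice separates every pair, and so determines the identity map. By symmetry each of these maps has the same cumulative loss as $\chi$. Now (S1) gives $S\le qS_\chi$.

It remains to pass between $S_\chi\asymp D^{1-\alpha}$ and $L_\chi\asymp D^{-\alpha}$. The second implies the first by summation. Given the first, $L_\chi(D)\le S_\chi(D)/D\lesssim D^{-\alpha}$. For a large fixed integer $A$ we also have
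$$AD\,L_\chi(D)\ge S_\chi(AD)-S_\chi(D)\ge D^{1-\alpha}.\qquad∎$$

## B Kernels and training

### Proof of Lemma 1

**Local behavior.** Put $\rho=\sqrt{1+|x|^2}$, $\rho'=\sqrt{1+|x'|^2}$ and $t=(1+x\cdot x')/(\rho\rho')$. On a ball, $t$ is bounded away from $-1$, $1-t\asymp|x-x'|^2$, and the first derivatives of $t$ are $O(|x-x'|)$. The arc-cosine formulas [13] give
$$\Sigma^m=\rho\rho'\,\phi^{\circ m}(t),\qquad \dot\Sigma^m=\phi'(\phi^{\circ(m-1)}(t)),\qquad \phi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Here $\phi'(t)=1-\pi^{-1}\arccos t$, $\phi''(t)=\pi^{-1}(1-t^2)^{-1/2}$, and $1-\phi(t)\asymp1-t$.

The recursion yields $\Theta^m(x,x')=\rho\rho'\,(m+1+O(|x-x'|))$, which proves (K1).

By the chain rule, the $i$-th derivative of $\phi^{\circ m}(t)-t$ is $O((1-t)^{3/2-i})$ for $i=0,1,2$. So $\Sigma^m-\Sigma^0$ is $C^2$, with second derivatives $O(|x-x'|)$. The field is therefore differentiable in mean square, and
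$$\operatorname{Cov}(\nabla F_k(x),\nabla F_k(x'))=I+O(|x-x'|).$$
With Kolmogorov's continuity theorem, this proves (T1).

**Sobolev bounds.** Write $\succeq$ for the positive semidefinite order on kernels. Splitting $z_+$ and $1_{z>0}$ into even and odd parts gives $\Sigma^m\succeq\frac12\Sigma^{m-1}$ and $\dot\Sigma^m\succeq\frac12$. By the Schur product theorem,
$$\Sigma^m\succeq2^{1-m}\Sigma^1,\qquad \Theta^m\succeq2^{1-m}\dot\Sigma^1.$$
A larger kernel has a smaller norm, so it suffices to treat $\dot\Sigma^1$ and $\Sigma^1$. For $q=1$ and $q=2$ respectively, these kernels equal
$$\int_{S^{n-1}}\int_{\mathbb R}(w\cdot x-b)_+^{q-1}(w\cdot x'-b)_+^{q-1}\,p_q(b)\,db\,dw,$$
where $p_q$ is positive and continuous, and $z_+^0=1_{z>0}$.

Fourier inversion in polar coordinates gives $u(x)=\int_{S^{n-1}} u_w(w\cdot x)\,dw$, where
$$u_w(b)=\tfrac12(2\pi)^{-n}\int_{\mathbb R}\hat u(\lambda w)|\lambda|^{n-1}e^{i\lambda b}\,d\lambda .$$
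By Plancherel, $\int\|u_w\|_{H^q(\mathbb R)}^2\,dw\lesssim\|u\|^2_{H^{q+(n-1)/2}}$. Let $\omega\in C_c^\infty(\mathbb R)$ equal 1 on $[-R,R]$. For $|x|\le R$, Taylor's formula gives
$$u(x)=\iint(\omega u_w)^{(q)}(b)\,(w\cdot x-b)_+^{q-1}\,db\,dw.$$
The squared kernel norm of $u$ is thus at most $\iint|(\omega u_w)^{(q)}|^2/p_q\lesssim\|u\|^2_{H^{q+(n-1)/2}}$. This proves (K2) and (T2). ∎

### Proof of Lemma 2

We follow [19]. The training loss $R(\theta)$ is convex with infimum zero, so $R(\theta_t)\to0$. It is bounded away from zero on bounded sets, so $\|\theta_t\|\to\infty$.

Put $\gamma=1/\|\hat f\|$ and $e=\gamma\hat f$. Every $\theta$ has some training margin at most $\gamma\|\theta\|$. With constants depending on the sample and on $f_0$, it follows that for $\epsilon>0$,
$$R(\theta)\ge c\exp(-\gamma\|\theta\|),\qquad R\big((1+\epsilon)\|\theta\|e\big)\le C\exp(-(1+\epsilon)\gamma\|\theta\|).$$
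At $\theta=\theta_t$ with $t$ large, the second loss is the smaller one. Convexity then gives $\langle\dot\theta_t,(1+\epsilon)\|\theta_t\|e-\theta_t\rangle\ge0$, that is,
$$(1+\epsilon)\frac d{dt}\langle\theta_t,e\rangle\ge\frac d{dt}\|\theta_t\|.$$
Integrating gives $\liminf_t\langle\theta_t,e\rangle/\|\theta_t\|\ge1/(1+\epsilon)$. Let $\epsilon\to0$. ∎

## C Proof of Proposition 1

For $b\ne Y_i$, let $z_{ib}=\Theta(x_i,\cdot)(e_{Y_i}-e_b)\in\mathcal H^N$, where $e_b$ is a coordinate vector. The constraints read $\langle f,z_{ib}\rangle\ge1$. The optimality conditions give
$$\hat f=\sum_{i,b}\lambda_{ib}z_{ib},\qquad\lambda_{ib}\ge0,\qquad\lambda_{ib}>0\ \Rightarrow\ \langle\hat f,z_{ib}\rangle=1.$$
Put $\lambda_i=\sum_b\lambda_{ib}$. Since $g$ is feasible, $\|\hat f\|\le\|g\|$. Therefore
$$\sum_i\lambda_ir_i\le\ell\,\langle\hat f,g\rangle\le\ell\,\|g\|^2.\tag{S2}$$

For each group, each label $a$ present in it, and each $b\neq a$, mark one point $j$ that minimizes $\langle\hat f,z_{jb}\rangle$ among the points of that group with label $a$. At most $N^2M$ points are marked.

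Fix an unmarked point $i$. For each $b\ne Y_i$ there is a marked point $j(b)\ne i$ in its group, with the same label, such that
$$\langle\hat f,z_{j(b)b}\rangle\le\langle\hat f,z_{ib}\rangle,\qquad\|z_{ib}-z_{j(b)b}\|^2\le2C_1r_i.\tag{S3}$$
Let $f'$ be the maximum-margin solution without point $i$, and put $u=\hat f-f'$. Since $\hat f$ is feasible for the smaller problem, $\langle u,f'\rangle\ge0$. Moreover, $\langle u,z_{jb}\rangle\le0$ whenever $j\ne i$ and $\langle\hat f,z_{jb}\rangle=1$. Hence
$$\|u\|^2\le\langle u,\hat f\rangle\le\sum_b\lambda_{ib}\langle u,z_{ib}\rangle.$$
If $\lambda_{ib}>0$, then (S3) forces $\langle\hat f,z_{j(b)b}\rangle=1$. In that case
$$\langle u,z_{ib}\rangle\le\langle u,z_{ib}-z_{j(b)b}\rangle\le\|u\|\sqrt{2C_1r_i}.$$
We conclude that $\|u\|\le\lambda_i\sqrt{2C_1r_i}$.

Suppose that $i$ is a leave-one-out error, so that $\langle f',z_{ib}\rangle\le0$ for some $b$. Since $\langle f',z_{j(b)b}\rangle\ge1$, (S3) gives
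$$1\le\langle u,z_{ib}-z_{j(b)b}\rangle\le2C_1\lambda_ir_i.$$
By (S2), at most $2C_1\ell\|g\|^2$ unmarked points satisfy this. ∎

## D Proof of Theorems 2 and 3

### D.1 A common setting

We treat all cases together, with $\sigma=0$ for Theorem 2. Let $\nu$ be the law of an observed input. Each label is the teacher's superclass at a point within distance $\tau$ of the observed input. Here $\tau=\sigma$ in Theorem 3(b), and $\tau=0$ otherwise.

Assumption (M) forces $d\le n$. Put
$$v(r)=r^d\min(1,r/\sigma)^{n-d},$$
with $v(r)=r^d$ if $\sigma=0$. Then
$$v(r)\le(r/r')^dv(r')\ \text{ for }r\le r',\qquad v(2r)\le2^nv(r).$$
For $r\ge\sigma$ we have $\nu(B(x,r))\le\mu(B(x,2r))$. For $r<\sigma$ we have $\nu(B(x,r))\lesssim\mu(B(x,2\sigma))(r/\sigma)^n$. These bounds and a sum over dyadic shells give
$$\nu(B(x,r))\lesssim v(r),\qquad\int_{B(x,r)}\frac{d\nu(x')}{|x-x'|}\lesssim\frac{v(r)}r.\tag{S4}$$
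For $r\le1$, (M) also shows that $\operatorname{supp}\nu$ can be covered by $\lesssim1/v(r)$ balls of radius $r$.

By continuity, we can choose $\ell\in(0,1]$ so that
$$D\,v(\ell)\min(1,\delta/\ell)=1,\qquad\text{where }\delta=\ell^s+\tau.\tag{S5}$$
This choice and $s\le3/2$ imply
$$\frac{\ell+\delta}{v(\ell)}\le2D\delta,\qquad\ell^2\le\delta\min(1,\delta/\ell).\tag{S6}$$

We will prove that $\mathcal E_\chi\lesssim\delta$. This gives all three upper bounds:

- If $\tau=0$, then (S5) reads $Dv(\ell)\ell^{s-1}=1$. Solving it shows that $\delta$ is the rate in Theorem 2 or Theorem 3(a).
- If $\tau=\sigma\ge\ell^s$, then $\delta\le2\sigma$.
- If $\tau=\sigma<\ell^s$, then $v(\ell)=\ell^d$ and $D\ell^{d+s-1}\le1$, so $\delta\le2D^{-s/(s+d-1)}$.

### D.2 Two estimates

Call $u$ a *bump of scale $r$ and height $a$* if it is smooth, is supported in a ball of radius $\lesssim r$, and satisfies $|\partial^\gamma u|\lesssim a\,r^{-|\gamma|}$ for $|\gamma|\le n+2$.

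**Lemma 3.** *Let $u_p$ be finitely many bumps of a common scale $r\le2$ and heights $a_p$, whose supports have bounded overlap. Then*
$$\Big\|\sum_pu_p\Big\|_\Theta^2\lesssim r^{-1}\sum_pa_p^2,\qquad\Big\|\sum_pu_p\Big\|_\Sigma^2\lesssim r^{-2s}\sum_pa_p^2.$$

*Proof.* For $m=0$ and $m=n+2$, bounded overlap gives $\|\sum u_p\|_{H^m}^2\lesssim r^{n-2m}\sum a_p^2$. Hölder's inequality in Fourier space extends this to intermediate $m$. Apply (K2) and (T2). ∎

Fix a smooth $\psi\ge0$, supported in a ball $B(0,\kappa)$ with $\kappa\ge1$, such that
$$\sum_{p\in\mathbb Z^n}\psi(x-p)=1,\qquad\sum_{p\in\mathbb Z^n}p\,\psi(x-p)=x.$$
A product of hat functions convolved with an even mollifier has these properties. Also fix a smooth $\beta$, supported in the open unit ball, with $0\le\beta\le1$ and $\beta(0)=1$.

The teacher will only be evaluated in $B_*=B(0,20\kappa)$. Define
$$\Lambda=1+\max_k\sup_{B_*}|\nabla F_k|,\qquad \Omega(x,r)=\max_k\sup_{x',x''\in B(x,r)}|\nabla F_k(x')-\nabla F_k(x'')|.$$
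By (T1) and Dudley's entropy bound, $\mathbb E\Lambda\lesssim1$ and $\mathbb E\,\Omega(x,r)\lesssim r^{s-1}$.

By (T2), affine functions on $B_*$ have finite $\Sigma$-norm. Hence, on $B_*$,
$$\Sigma\succeq c\,(1+x\cdot x').\tag{S7}$$
In particular $\operatorname{Var}F_k(x)\asymp1$, and the covariance matrix of $(F_k(x),F_k(x'))$ has determinant $\gtrsim|x-x'|^2$.

**Lemma 4.** *Let $Q=1+[F]$, where $[\cdot]$ is a continuous seminorm on $C^1(B_*;\mathbb R^K)$ with $\mathbb E[F]\lesssim1$. Let $U$ and $U'$ each be a difference of two distinct logits. For $x,x'\in B_*$ and $\epsilon>0$,*
$$\mathbb E\big[Q^2;\ |U(x)|\le\epsilon Q\big]\lesssim\epsilon,\qquad\mathbb E\big[Q^2;\ |U(x)|\le\epsilon Q,\ |U'(x')|\le\epsilon Q\big]\lesssim\frac{\epsilon^2}{|x-x'|}.$$
*If $U$ and $U'$ come from different unordered pairs of classes, the second bound improves to $\epsilon^2$, even when $x=x'$.*

*Proof.* Consider the vector of $q\in\{1,2\}$ constrained values, and let $\Delta^2$ be the determinant of its covariance. If $q=1$, then $\Delta\gtrsim1$. The same holds for different pairs, because their correlation is at most $1/2$ in absolute value. Otherwise $\Delta\gtrsim|x-x'|$. So it suffices to prove the bound $\epsilon^q/\Delta$.

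Let $Z$ be the whitened vector, and write $F=F^\perp+\sum_iZ_i\varphi_i$, with $\varphi_i$ deterministic and $F^\perp$ independent of $Z$. By Jensen's inequality, $\mathbb E[F^\perp]\lesssim1$ and $[\varphi_i]\lesssim1$. The moments of a Gaussian seminorm are controlled by its mean, so the sixth moment of $[F^\perp]$ is bounded. Also $Q\le1+[F^\perp]+C|Z|$.

Fix an integer $t\geq1$. On the event $t\le Q<t+1$, the constraints confine $Z$ to a fixed set of volume $\lesssim(t\epsilon)^q/\Delta$. In addition, one of two things happens. Either $|Z|\ge t/(2C)$, where the density of $Z$ is $\lesssim t^{-6}$. Or $1+[F^\perp]\ge t/2$, an event independent of $Z$ with probability $\lesssim t^{-6}$. The expectation is therefore
$$\lesssim\sum_{t\ge1}t^{2+q-6}\,\epsilon^q/\Delta\lesssim\epsilon^q/\Delta.\qquad∎$$

### D.3 A function with large margins

Take a sample of size $D+1$. We construct the function in Proposition 1 as
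$$g=(h_1+h_2+h_3)/\delta.$$
The first term approximates the teacher near its boundaries. The second flattens it at corners, and the third fits the remaining points individually.

Let $G_a=\max_{\chi(k)=a}F_k$, and define
$$\Gamma=\min_{\chi(k)\ne\chi(k')}|F_k-F_{k'}|,\qquad\Gamma'=\min_{\chi(k)=\chi(k'),\ k\ne k'}|F_k-F_{k'}|.$$
If no classes are merged, set $\Gamma'=\infty$. Each $G_a$ is $\Lambda$-Lipschitz, and $\Gamma,\Gamma'$ are $2\Lambda$-Lipschitz. On a ball where $\Gamma'>0$, each $G_a$ coincides with a single logit.

At a sample point $(x,Y)$, the margin of $G$ is at least $-2\Lambda\tau$. If $\Gamma(x)>2\Lambda\tau$, then $Y=\chi(y(x))$ and the margin is at least $\Gamma(x)$. In both cases,
$$\operatorname{mar}(G(x),Y)\ge\Gamma(x)-4\Lambda\tau.\tag{S8}$$
We will use that $\operatorname{mar}(\cdot,Y)$ is concave and is 2-Lipschitz for the maximum norm.

**Refinement near the boundary.** Let $\ell_j=2^j\ell$ for $0\le j\le J$, where $1\le\ell_J<2$. For nodes $p\in\ell_j\mathbb Z^n$, put
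$$\psi_{jp}(x)=\psi\Big(\frac{x-p}{\ell_j}\Big),\qquad P_jG=\sum_pG(p)\psi_{jp}.$$
The operator $P_j$ reproduces affine functions, and $|P_jG-G|_\infty\le\kappa\Lambda\ell_j$ on $B(0,2)$.

Let $\mathcal N_j$ be the set of nodes within $\kappa\ell_j$ of $\operatorname{supp}\nu$, so that $|\mathcal N_j|\lesssim1/v(\ell_j)$. Call $p\in\mathcal N_j$ *active* if $\Gamma(p)\le50\kappa\Lambda\ell_j$. Define
$$h_1=P_JG+\sum_{j<J}\ \sum_{p\in\mathcal N_j\text{ active}}\psi_{jp}\,(P_jG-P_{j+1}G).$$

Let $x\in\operatorname{supp}\nu$. If all nodes were active, $h_1(x)$ would telescope to $P_0G(x)$. Inactive nodes of level $j$ affect $x$ only if $\Gamma(x)>48\kappa\Lambda\ell_j$, and then by at most $3\kappa\Lambda\ell_j$. Summing this geometric series gives
$$|h_1-P_0G|_\infty(x)\le\Gamma(x)/8,\qquad h_1(x)=P_0G(x)\ \text{ if }\ \Gamma(x)\le48\kappa\Lambda\ell.\tag{S9}$$

**Corners.** Call $p\in\mathcal N_0$ a *corner* if both $\Gamma(p)$ and $\Gamma'(p)$ are at most $20\kappa\Lambda\ell$. Define $V_p\in\mathbb R^N$ by
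$$(V_p)_a=\min\Big\{G_a(p),\ \max_bG_b(p)-2\kappa\Lambda\ell\Big\}.$$
Then $|V_p-G(p)|_\infty\le2\kappa\Lambda\ell$. A sample point $(x,Y)$ within $\kappa\ell$ of $p$ satisfies $G_Y(p)\ge\max_bG_b(p)-2\Lambda(\kappa\ell+\tau)$. Hence
$$\operatorname{mar}(V_p,Y)\ge-2\Lambda\tau.\tag{S10}$$
Put
$$h_2=\sum_{p\text{ corner}}\psi_{0p}\,(V_p-P_0G),\qquad\eta=\sum_{p\text{ corner}}\psi_{0p},$$
and, for $1\le q\le4$,
$$T_q(x)=4\Lambda\delta+2\kappa\ell\,\Omega(x,q\kappa\ell).$$
We claim that every sample point satisfies
$$\operatorname{mar}\big((h_1+h_2)(x),Y\big)\ge\begin{cases}\Gamma(x)/2-T_1(x)&\text{if }\eta(x)=0,\\-T_1(x)&\text{if }\eta(x)>0.\end{cases}\tag{S11}$$

Suppose first that $\eta(x)<1$. Some node within $\kappa\ell$ of $x$ is not a corner, so $\Gamma(x)$ or $\Gamma'(x)$ exceeds $18\kappa\Lambda\ell$. In the first case, $|P_0G-G|_\infty(x)\le\Gamma(x)/18$. In the second, each $G_a$ is a single logit on $B(x,\kappa\ell)$. Subtracting its tangent plane at $x$ gives $|P_0G-G|_\infty(x)\le\kappa\ell\,\Omega(x,\kappa\ell)$. In either case (S8) yields
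$$\operatorname{mar}(P_0G(x),Y)\ge\tfrac89\Gamma(x)-T_1(x).\tag{S12}$$
For $\eta(x)=0$, the claim follows from (S9) and (S12).

For $\eta(x)>0$ we have $\Gamma(x)\le22\kappa\Lambda\ell$. By (S9), the value of $h_1+h_2$ at $x$ is then the convex combination
$$(1-\eta)P_0G+\sum_{p\text{ corner}}\psi_{0p}V_p.$$
The claim follows from (S10), (S12) and concavity.

**Individual points.** Call a sample point *hard* if $\eta(x_i)>0$ or $\Gamma(x_i)\le12T_2(x_i)$. Call it *easy* otherwise. For a hard point, let $\rho_i$ be the largest number in $\{\ell,\ell/2,\ell/4,\dots\}$ such that no other hard point lies within $2\rho_i$ of $x_i$. The balls $B(x_i,\rho_i)$ are disjoint. Put
$$h_3(x)=\sum_{i\text{ hard}}2T_1(x_i)\,\beta\Big(\frac{x-x_i}{\rho_i}\Big)e_{Y_i}.$$

At a hard point, $h_3$ raises the margin by $2T_1(x_i)$. The total margin is then at least $T_1(x_i)\ge\delta$.

An easy point $x$ meets at most one of these bumps, and its height is at most $2T_2(x)$. The total margin is at least $\Gamma(x)/2-3T_2(x)\ge\Gamma(x)/4$. Therefore
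$$\operatorname{mar}(g(x_i),Y_i)\ge\begin{cases}1&\text{if }i\text{ is hard},\\ \Gamma(x_i)/(4\delta)\ \ge1&\text{if }i\text{ is easy}.\end{cases}\tag{S13}$$

**Groups.** Each hard point forms its own group, with $r_i=0$. For an easy point, take the largest $j\le J$ with $\ell_j/\ell\le\Gamma(x_i)/(4\delta)$, and set $r_i=\ell_j$. Group the easy points of level $j$ by a fixed grid of cubes of diameter $\ell_j$. By (S13), the hypothesis of Proposition 1 holds.

### D.4 The upper bound

We show that $\mathbb EM$ and $\ell\,\mathbb E\|g\|^2$ are both $\lesssim D\delta$. The inputs are independent of the teacher, so Lemma 4 applies conditionally on them. Each application includes a union bound over pairs of classes. The minima $\Gamma$ and $\Gamma'$ range over disjoint sets of pairs.

**The number of groups.** Put $Q_i=\Lambda+\ell^{1-s}\Omega(x_i,4\kappa\ell)$, so that $T_4(x_i)\lesssim\delta Q_i$. A hard point has either $\Gamma\lesssim\delta Q_i$, or both $\Gamma\lesssim\ell Q_i$ and $\Gamma'\lesssim\ell Q_i$. Lemma 4 and (S6) give
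$$\mathbb E\sum_{i\text{ hard}}Q_i^2\lesssim D(\delta+\ell^2)\lesssim D\delta.\tag{S14}$$
Since $Q_i\ge1$, this also bounds the expected number of hard points.

A cube of level $j<J$ is used only if it contains a point of $\operatorname{supp}\nu$ with $\Gamma<8\delta\ell_j/\ell$. Its center then has $\Gamma\lesssim\Lambda\ell_j(\ell+\delta)/\ell$. By Lemma 4, this has probability $\lesssim\ell_j(\ell+\delta)/\ell$. Level $J$ contributes $O(1)$ cubes. Thus
$$\mathbb EM\lesssim D\delta+\frac{\ell+\delta}{\ell}\sum_{j\le J}\frac{\ell_j}{v(\ell_j)}\lesssim D\delta+\frac{\ell+\delta}{v(\ell)}\lesssim D\delta.$$

**The norm of $h_1+h_2$.** Fix $j<J$ and write $r=\ell_j$. The function $\psi_{jp}(P_jG-P_{j+1}G)$ depends only on the values of $G$ in $B(p,3\kappa r)$. It is unchanged when an affine function is subtracted from $G$. It is therefore a bump of scale $r$ and height
$$a_p=\begin{cases}r\,\Omega(p,3\kappa r)&\text{if }\Gamma'(p)>6\kappa\Lambda r,\\ \Lambda r&\text{otherwise}.\end{cases}$$
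Apply Lemma 4 with $Q=\Lambda+r^{1-s}\Omega(p,3\kappa r)$. Since $s\le3/2$,
$$\mathbb E[a_p^2;\ p\text{ active}]\lesssim r^{2s}\cdot r+r^2\cdot r^2\lesssim r^{2s+1}.$$
By Lemma 3, level $j$ has expected squared norm
$$\lesssim\frac{r^{2s}}{v(r)}\le2^{-j(d-2s)}\frac{\ell^{2s}}{v(\ell)}.$$
Because $d>2s$, Minkowski's inequality sums the levels.

The term $h_2$ consists of bumps of scale $\ell$ and height $\Lambda\ell$. Lemma 4 gives $\mathbb E[\Lambda^2;\ p\text{ corner}]\lesssim\ell^2$, so $\mathbb E\|h_2\|^2\lesssim\ell^3/v(\ell)$. On $B(0,2)$, the term $P_JG$ is a sum of $O(1)$ bumps of scale $\ell_J$, so its expected squared norm is $\lesssim1\le\ell^{2s}/v(\ell)$. Altogether, by (S6),
$$\mathbb E\|h_1+h_2\|^2\lesssim\frac{\ell^{2s}}{v(\ell)}\lesssim\frac{D\delta^3}{\ell}.\tag{S15}$$

**The norm of $h_3$.** For $\rho\in\{\ell,\ell/2,\dots\}$, we claim that
$$W(\rho):=\mathbb E\sum_{i\text{ hard},\ \rho_i=\rho}Q_i^2\lesssim D\delta\,(\rho/\ell)^{d-1}.\tag{S16}$$
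For $\rho=\ell$ this follows from (S14). If $\rho_i=\rho<\ell$, there is another hard point $x_{i'}$ within $4\rho\le2\ell$ of $x_i$. There are two cases.

- If $\eta>0$ at either point, then $\Gamma(x_i),\Gamma'(x_i)\lesssim\ell Q_i$. By Lemma 4, the expectation of $Q_i^2$ on this event is $\lesssim\ell^2$.
- Otherwise $\Gamma(x_i),\Gamma(x_{i'})\le12T_4(x_i)\lesssim\delta Q_i$. The expectation of $Q_i^2$ on this event is $\lesssim\delta\min(1,\delta/|x_i-x_{i'}|)$.

Sum over the pairs $(i,i')$. Using (S4), (S6) and (S5) in turn,
$$W(\rho)\lesssim D^2v(\rho)\big[\ell^2+\delta\min(1,\delta/\rho)\big]\lesssim D^2v(\rho)\,\frac{\ell}{\rho}\,\delta\min(1,\delta/\ell)=D\delta\,\frac{\ell\,v(\rho)}{\rho\,v(\ell)}.$$
This proves (S16). Now apply Lemma 3 at each scale $\rho$, followed by Minkowski's inequality. Since $d>2$,
$$\mathbb E\|h_3\|^2\lesssim\delta^2\Big(\sum_\rho\sqrt{W(\rho)/\rho}\Big)^2\lesssim\frac{D\delta^3}\ell.\tag{S17}$$

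**Conclusion.** By (S15) and (S17), $\ell\,\mathbb E\|g\|^2\lesssim D\delta$. By exchangeability, the expected number of leave-one-out errors is $(D+1)\mathcal E_\chi(D)$. Proposition 1 gives $\mathcal E_\chi(D)\lesssim\delta$.

### D.5 The lower bounds

Relabel the classes so that $\chi(1)\ne\chi(2)$.

**The case $\tau=0$.** Here $\delta=\ell^s$ and $D\delta\,v(\ell)/\ell=1$. Condition on the training inputs, the test input $x$, and any randomness of the algorithm. For a small constant $\epsilon\in(0,1)$, let
$$\varphi=\epsilon\delta\,\beta\big((\cdot-x)/\ell\big).$$
Lemma 3 gives $\|\varphi\|_\Sigma\lesssim1$.

Only the values of $F$ at the $D+1$ inputs matter, so we regard $F$ as a finite Gaussian vector. Let $F^+=F+\varphi e_1$. The Gaussian shift formula provides a linear function $Z$ of $F$, with variance $\varsigma^2\le\|\varphi\|_\Sigma^2$, such that for every measurable set $A$,
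$$\mathbb P(F\in A+\varphi e_1)=\mathbb E\big[1_A(F)\,e^{-Z-\varsigma^2/2}\big].\tag{S18}$$
For a large constant $t$, let $\mathcal A$ be the set of $F$ satisfying all of the following.

1. $0<F_2(x)-F_1(x)<\epsilon\delta$, and $F_k(x)<F_1(x)$ for all $k>2$.
2. $|F_1(x_i)-F_k(x_i)|>\epsilon\delta$ for all $k\ne1$ and all training inputs $x_i\in B(x,\ell)$.
3. $|Z|\le t$.

For $F\in\mathcal A$, the teachers $F$ and $F^+$ assign the same class to every training input. They assign different superclasses to $x$. The algorithm therefore errs on at least one of them. By (S18), its conditional error probability is at least
$$\tfrac12e^{-t-\varsigma^2/2}\,\mathbb P(F\in\mathcal A).$$

Condition 1 has probability at least $c\epsilon\delta$, because the $F_k(x)$ are i.i.d. Gaussians with variance $\asymp1$. Average now over the training inputs. By Lemma 4 with $Q=1$ and (S4), the probability that 1 holds and 2 fails is
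$$\lesssim D(\epsilon\delta)^2v(\ell)/\ell=\epsilon^2\delta.$$
By Lemma 4 with $Q=1+|Z|$, the probability that 1 holds and 3 fails is $\lesssim\epsilon\delta/t^2$. Choosing $t$ large and $\epsilon$ small gives $\mathcal E^*_\chi\gtrsim\delta$. Since $\mathcal E^*_\chi\le\mathcal E_\chi$, this completes Theorem 2 and Theorem 3(a).

**The case $\tau=\sigma$.** An algorithm given clean inputs can add the noise itself. Theorem 2 therefore gives $\mathcal E_\chi^*\gtrsim D^{-s/(s+d-1)}$. It remains to prove $\mathcal E_\chi^*\gtrsim\sigma$.

Given the noisy test input $z$, draw two conditionally independent clean inputs $x,x'$. The prediction depends on the test point only through $z$. Hence
$$2\mathcal E_\chi^*\ge\mathbb P\big(\chi(y(x))\ne\chi(y(x'))\big).$$

Let $p(z)$ be the density of $\nu$. Given $z$, a ball of radius $\epsilon\sigma$ has conditional probability $\lesssim\sigma^{-n}(\epsilon\sigma)^d/p(z)$. The support of $\nu$ has volume $\lesssim\sigma^{n-d}$. Integrating against $p(z)\,dz$ gives
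$$\mathbb P(|x-x'|\le\epsilon\sigma)\lesssim\epsilon^d.$$
Taking $\epsilon$ small shows that $\mathbb E|x-x'|\gtrsim\sigma$.

Now fix $x$ and $x'$. By the determinant bound following (S7), the field $F_1-F_2$ has opposite signs at these points with probability $\gtrsim|x-x'|$. Independently of this field, consider the event that $F_1+F_2>0$ and $F_k<0$ for all $k>2$, at both points. It has probability $\gtrsim1$, because (S7) keeps the correlation of $F_k(x)$ and $F_k(x')$ away from $-1$.

When both events occur, one point has class 1 and the other has class 2. Therefore $\mathcal E_\chi^*\gtrsim\mathbb E|x-x'|\gtrsim\sigma$, which completes Theorem 3(b). ∎
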